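# Envelopes of Unpruned Phrase Lattices in Minimum Error Rate Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattice-based Minimum Error Rate Training (MERT) computes the upper envelope of the scores of all translations in a lattice along a line in weight space. This envelope has been claimed to have at most as many segments as the lattice has arcs. Known parametric shortest path examples contradict the claim for general graphs, but they do not determine the envelope size on the graphs that a phrase-based decoder searches. In this paper, we study these graphs. For $J$ source words, a reordering window of length $d$, a bigram language model, and at most 128 translations per word, the largest envelope has $(J/d)^{(1+o(1))d}$ segments, provided that $d$ and $\log(J/d)$ both grow faster than $\log\log J$. The lattice itself has only $O(2^dd^2J)$ arcs. For free reordering, we allow arbitrary affine arc scores on the lattice of all $2^J$ coverage sets. If $E$ is its arc set and $J$ is large, its largest envelope has more than $|E|^{3/2}$ and at most $16|E|^2$ segments.

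## 1 Introduction

A statistical machine translation system ranks its hypotheses by a weighted sum of feature values. MERT tunes the weights through exact line searches on the error count (Och, 2003). Along a line in weight space with parameter $\gamma$, each hypothesis $\pi$ has an affine score, and the decisions of the decoder are described by the *upper envelope*

$$\mathrm{Env}(\gamma)=\max_\pi\{a(\pi)+\gamma\, b(\pi)\}.\tag{1}$$

The *size* of the envelope is its number of linear segments.

In (Macherey et al., 2008), the line search was extended from $N$-best lists to phrase lattices, together with the claim that a lattice with arc set $E$ has an envelope of size at most $|E|$. The natural end point of this extension is the complete, unpruned search graph. If the claim held there, an exact line search over all translations would take time polynomial in the size of that graph.

The claim is false for general acyclic graphs, where $n$ nodes can produce $n^{\Omega(\log n)}$ segments (Carstensen, 1983). Its proof assumes, without justification, that pinching a cut into one node cannot reduce the number of optimal paths. Search graphs are special, however. Their nodes record which source words have been translated, a translated word never becomes available again, and many arcs share the same scores.

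In this paper, we examine how far lattice MERT can be taken on such graphs. For a wide range of growing reordering windows, we determine the logarithm of the largest envelope size up to a factor $1+o(1)$. The size is superpolynomial in $|E|$, even for word-by-word translation with a bigram language model. For free reordering with arbitrary arc scores, the largest size is polynomial in $|E|$, with an exponent strictly above $3/2$ and at most $2$. We do not determine this exponent.

Section 2 defines the lattices, and Section 3 gives the upper bounds. Section 4 develops two tools, which yield the lower bounds for free reordering in Section 5 and for limited reordering in Section 6. Section 7 draws consequences for MERT, Section 8 reviews earlier work, and Section 9 summarizes the results. Logarithms are to base 2.

## 2 Minimum Error Rate Training on Unpruned Lattices

A *coverage set* $C\subseteq\{1,\dots,J\}$ is the set of source words translated so far. Its *first gap* $g(C)$ is the smallest position outside $C$. Under a *reordering window* of length $d\le J$, word $j$ may be translated next only if $j<g(C)+d$ (cf. Lopez, 2009). The case $d=J$ is *free reordering*.

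A *coverage lattice* with parameters $(J,d,W)$ is an acyclic graph without parallel arcs whose nodes carry coverage sets, with at most $W$ nodes per set. All nodes are reachable from a single source with empty coverage. Each arc adds one word, respects the window, and has a score that is affine in $\gamma$. The hypotheses are the paths from the source to nodes with full coverage. Language model histories and partly emitted phrases can be kept in the $W$ states. We use two instances.

**(1) The subset lattice** has one node for each subset of $\{1,\dots,J\}$ and all arcs $C\to C\cup\{j\}$ with $j\notin C$. Thus $d=J$, $W=1$, and $|E|=J2^{J-1}$. Its arc scores are arbitrary.

**(2) A bigram model** gives each source word at most $K$ one-word translations, each with an affine score. A hypothesis translates every source word once, in an order that respects the window. The language model adds a score for each pair of adjacent target words, including the sentence boundaries. A node consists of a coverage set and the last translation chosen. The last source word lies among $2d$ positions around the first gap. Hence $W\le 2dK$, and there are $O(2^dd^2K^2J)$ arcs.

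## 3 Upper Bound for Size of Envelopes

The upper bound is the halving argument of (Gusfield, 1980), combined with the fact that few coverage sets lie between two nearby nodes.

**Theorem 1:** *The envelope of a coverage lattice with parameters $(J,d,W)$ has size at most*

$$W\,(4W)^{\lceil\log J\rceil}\;2^{\,d\lceil\log(J/d)\rceil+2d}.\tag{2}$$

*The same bound holds for the paths between any two nodes.*

**Proof:** A coverage set is determined by its cardinality and its pattern on the $d-1$ positions after its first gap. So there are at most $2^d$ sets of each cardinality.

Let $S(s)$ be the largest envelope size between two nodes whose cardinalities differ by at most $s$. Then $S(1)=1$. For $s\ge2$, the paths between two such nodes cross the middle layer in at most $W2^{\min(s,d)}$ nodes. The envelope through a fixed middle node is the sum of two envelopes. The size of a sum or maximum of envelopes is at most the sum of their sizes. Therefore

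$$S(s)\le 2W\,2^{\min(s,d)}\,S(\lceil s/2\rceil).$$

We apply this $\lceil\log J\rceil$ times, using $\lceil J/2^i\rceil\le J/2^i+1$ and

$$\sum_{i\ge0}\min(J/2^i,d)\le d\lceil\log(J/d)\rceil+2d.$$

The choice of the final node contributes the remaining factor $W$. □

## 4 Envelopes Tangent to a Parabola

Both lower bounds use the same principle. Suppose that every hypothesis in a set $\Omega$ has score at most $\gamma^2$ for all $\gamma$, and that $N$ distinct tangents $2\gamma X-X^2$ occur among these scores. At $\gamma=X$, the tangent lies strictly above every other line from $\Omega$. If all hypotheses outside $\Omega$ incur a sufficiently large constant penalty, the envelope therefore has at least $N$ segments.

The difficulty is that $X^2$ must be assembled from local scores. The following lemma does this one digit at a time.

**Lemma 1:** *Let $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_m$ be finite sets. Let $X_i$ and $Q_{ij}$, $1\le i\le j\le m$, be real functions on $\Omega_0$ such that*

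*(a) $Q_{ij}=X_iX_j$ on $\Omega_i$ for all $j\ge i$;*

*(b) $Q_{ii}>X_i^2$ on $\Omega_{i-1}\setminus\Omega_i$.*

*For all sufficiently small $\varepsilon>0$, the functions*

$$X=\sum_i\varepsilon^iX_i,\qquad Q=\sum_i\varepsilon^{2i}Q_{ii}+2\sum_{i<j}\varepsilon^{i+j}Q_{ij}$$

*satisfy $Q\ge X^2$, with equality exactly on $\Omega_m$. Moreover, $X$ orders the occurring vectors $(X_1,\dots,X_m)$ strictly lexicographically.*

**Proof:** On $\Omega_m$, equality follows from (a). At a point of $\Omega_{i-1}\setminus\Omega_i$, all terms of $Q-X^2$ with an index below $i$ cancel by (a). What remains is $\varepsilon^{2i}(Q_{ii}-X_i^2)+O(\varepsilon^{2i+1})$, which is positive for small $\varepsilon$ by (b). Since $\Omega_0$ is finite, one threshold for $\varepsilon$ serves all points and also gives the lexicographic order. □

Let $g^1,\dots,g^{2^m}$ be the reflected Gray code on $\{-1,1\}^m$. It starts at $(-1,\dots,-1)$ and ends at $(-1,\dots,-1,1)$. Each step flips one coordinate, and coordinate $i$ is flipped exactly once for each value of $(x_{i+1},\dots,x_m)$. We regard a sequence $y_1,\dots,y_{2^m}$ as the function $y(g^t)=y_t$ on the cube, and write $\mathbb E$ for the average over the cube.

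**Lemma 2:** *Let $Y\subset\mathbb R$ be finite. There are $\varepsilon>0$ and forms*

$$X(y)=\sum_i\varepsilon^i\,\mathbb E[x_iy]=\sum_t\alpha_ty_t,\qquad Q(y)=\sum_t\beta_ty_t^2+\sum_{t>1}\kappa_t(y_t-y_{t-1})^2,\tag{3}$$

*with all $\kappa_t>0$, such that $Q(y)\ge X(y)^2$ for all $y\in Y^{2^m}$. Equality holds exactly if $y$ is an affine function on the cube. Moreover, $X$ orders the occurring vectors $(\mathbb E[x_iy])_i$ strictly lexicographically.*

**Proof:** Put $\partial_iy=(y|_{x_i=1}-y|_{x_i=-1})/2$. Let $\Omega_i$ consist of the $y\in Y^{2^m}$ for which $\partial_1y,\dots,\partial_iy$ are constant. Then $\Omega_m$ consists of the affine functions. Define

$$X_i=\mathbb E[x_iy]=\mathbb E[\partial_iy],\qquad Q_{ij}=\tfrac12\mathbb E[x_ix_jy^2]\quad(i<j).$$

Let $Q_{ii}$ be the average of $(y_t-y_{t-1})^2/4$ over the steps that flip coordinate $i$.

On $\Omega_{i-1}$, the function $\partial_iy$ depends only on $x_{i+1},\dots,x_m$. The Gray code samples each value of these coordinates once, so $Q_{ii}=\mathbb E[(\partial_iy)^2]$. Thus $Q_{ii}-X_i^2$ is the variance of $\partial_iy$, which vanishes exactly on $\Omega_i$.

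On $\Omega_i$, we have $y=X_ix_i+z$ with $z$ independent of $x_i$. Hence $Q_{ij}=X_i\,\mathbb E[x_jz]=X_iX_j$ for $j>i$. Lemma 1 now applies. □

## 5 Lower Bound for Free Reordering

A node of the subset lattice holds only $J$ bits, so no node can see all digits of a number with $3J/2$ bits. To square the number, however, it suffices that every *pair* of digits is visible at some node. We arrange this by letting the same source words encode different digits at different times.

**Lemma 3:** *Let $u+2h\le b$ and $D=\lfloor\binom{2h}{h}/(2b)\rfloor\ge1$. The $(u+h)$-subsets of a $b$-set can be colored with $0,\dots,D-1$ so that every color occurs between any two nested sets of sizes $u$ and $u+2h$.*

**Proof:** Color independently and uniformly at random. A given color is missing between a given pair with probability at most $e^{-2b}$. There are at most $3^b$ pairs and $2^b$ colors, and $6<e^2$. □

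**Theorem 2:** *The largest envelope of the subset lattice, over all affine arc scores, has size at least $2^{(3/2+1/512)J}/J^{O(1)}$ and at most $4J^24^J$. In particular, for large $J$ it exceeds $|E|^{3/2}$ and is at most $16|E|^2$.*

**Proof:** The upper bound is Theorem 1 with $d=J$ and $W=1$.

*The schedule.* Put $m=7$, $r=2^m$, and $b=8\lfloor J/(8r)\rfloor$. Choose $r$ disjoint blocks of $b$ words. The remaining words are translated last. A block is at *stage* $i\in\{0,\dots,8\}$ when $ib/8$ of its words are covered.

We make four sweeps, each of which raises every block by two stages. A sweep first raises block 1 by one stage. Then, for $p=2,\dots,r$, it raises block $p$ and afterwards block $p-1$ by one stage. Finally it raises block $r$. The node reached after each such move is a *checkpoint*.

For a path that follows this schedule, let $c_p^i$ be a label of the covered part of block $p$ at stage $i$:

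- At stage 4, we number the subsets injectively by integers in $[0,2^b)$.
- At stages 2 and 6, we use Lemma 3 with $h=b/4$. This gives $D_2=2^{b/2-O(\log b)}$ colors.
- At odd stages, we use Lemma 3 with $h=b/8$. This gives $D_1=2^{b/4-O(\log b)}$ colors.

Let $\Omega_0$ consist of the paths that follow the schedule and have $c_1^i=0$ for all odd $i$. Every other path can be penalized at a node in a checkpoint layer that no path of $\Omega_0$ uses.

Call a function on $\Omega_0$ *local* if it is a sum of functions of single checkpoints. Local functions can be realized by scores on the arcs that enter the checkpoints. Say that labels *coexist* if the corresponding stages occur at a common checkpoint. The schedule gives four facts:

(i) For $i\in\{2,4,6\}$, all labels $c_1^i,\dots,c_r^i$ coexist.

(ii) For odd $i$, the labels $c_{p-1}^i$ and $c_p^i$ coexist.

(iii) For $i\in\{2,4,6\}$, the label $c_q^i$ coexists with $c_p^{i-1}$ if $p>q$, and with $c_p^{i+1}$ if $p<q$.

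(iv) The label $c_q^4$ coexists with $c_p^2$ if $p\ge q+2$, and with $c_p^6$ if $p\le q-2$.

*Three digits and their squares.* For odd $i$, put $y^i=(c_1^i,\dots,c_r^i)$. With the forms (3) for $Y=\{0,\dots,D_1-1\}$, define

$$X_1=\tfrac14\sum_{i\text{ odd}}X(y^i),\qquad Q_{11}=\tfrac14\sum_{i\text{ odd}}Q(y^i).$$

Both are local by (ii). Lemma 2 and convexity give $Q_{11}\ge X_1^2$. Equality holds exactly if the four sequences are affine with the same linear part. Since each starts with 0, they are then one common affine function $y$. Let $\Omega_1$ be the set of these paths.

Next put

$$A=\sum_{p=1}^{r-3}D_2^{\,p}\,c_{p+3}^2,\qquad A'=\sum_{p=1}^{r-3}D_2^{\,p}\,c_p^6,$$

and let $X_2=(A+A')/2$ and $Q_{22}=(A^2+A'^2)/2$. Both are local by (i). We have $Q_{22}\ge X_2^2$, with equality exactly if $c_{p+3}^2=c_p^6$ for all $p\le r-3$. Let $\Omega_2$ consist of the paths in $\Omega_1$ with this property, and call the common values $a_p$.

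Finally, put $X_3=\sum_q2^{bq}c_q^4$, $Q_{33}=X_3^2$, and $\Omega_3=\Omega_2$. These functions are also local by (i).

*The mixed products.* On $\Omega_2$, the product $X_2X_3$ is a linear combination of terms $a_pc_q^4$. If $p\ge q-1$, we write $a_p=c_{p+3}^2$. If $p\le q-2$, we write $a_p=c_p^6$. By (iv), this defines a local function $Q_{23}$ that equals $X_2X_3$ on $\Omega_2$.

On $\Omega_1$, the products $X_1X_2$ and $X_1X_3$ are linear combinations of terms $y_pc_q^i$ with $i\in\{2,4,6\}$. We may assume $p\ne q$, because the value of an affine function at a corner of a square is a fixed linear combination of its values at the other three corners. We then write $y_p=c_p^{i-1}$ if $p>q$, and $y_p=c_p^{i+1}$ if $p<q$. By (iii), this defines local functions $Q_{12}$ and $Q_{13}$ with the required values on $\Omega_1$.

Lemma 1 now yields local functions $X^*,Q^*$ with $Q^*\ge(X^*)^2$ on $\Omega_0$ and equality on $\Omega_2$. We assign the score $2\gamma X^*-Q^*$. Each triple $(X_1,X_2,X_3)$ that occurs on $\Omega_2$ gives a different tangent.

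*Counting.* Choose the sets at stage 4 and the colors $a_1,\dots,a_{r-3}$ freely. Also choose $y=\sum_je_j(1+x_j)/2$ with integers $0\le e_j<\lfloor D_1/m\rfloor$. Lemma 3 supplies nested sets with the required colors, first at stages 2 and 6 and then at the odd stages. Different choices give different triples. Their number is

$$\binom{b}{b/2}^{r}D_2^{\,r-3}\lfloor D_1/m\rfloor^m=2^{\,b\,(r+(r-3)/2+m/4)-O(\log b)}.$$

With $r=128$ and $b=J/128-O(1)$, the exponent is $(3/2+1/512)J-O(\log J)$. □

## 6 Lower Bound for Limited Reordering

The scores in Section 5 inspect the coverage set, which a bigram model cannot do. It can nevertheless use that set as memory, because a word that is skipped now must be translated later. We first show that this provides almost $d$ bits of memory. We then carry out Lemma 2 with a number that occupies almost all of them.

A *program* has $n$ one-bit registers, initially zero, and a fixed sequence of instructions. Each instruction names at most three registers and lists permitted *transitions* from their old values to new values. Each transition has a score that is affine in $\gamma$. A *run* chooses one transition per instruction, consistently with the register contents, and its score is the sum of their scores. Instructions can evaluate Boolean gates, guess bits, reject a run, or add a multiple of a bit to the score.

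**Lemma 4:** *Consider a program with $n$ registers, $T$ instructions, and at least one run. Let $\ell\ge1$ be an integer, and suppose that*

$$J\ge d\ge n+4n/\ell+8,\qquad J\ge(\ell+4)T+2n.$$

*There is a bigram model with $J$ source words, window $d$, and $K\le128$ in which the unpenalized hypotheses correspond to the runs and have the same scores. The penalty on all other hypotheses can be made arbitrarily large.*

**Proof:** We add auxiliary instructions that visit the registers in cyclic order:

- At the start, $n$ instructions each write 0 to one register without reading it.
- After each original instruction, $\ell$ instructions each read one register and write back the same value.
- At the end, $n$ instructions each read one register and write 0.

Going through the instructions in order, we allocate one source word, called a *cell*, for each register named. Each original instruction also receives a *marker* word. A cell is written by its own instruction and read by the next one, if any, that names the register. This uses at most $(\ell+4)T+2n$ words. We pad to length $J$ with final instructions that have only a marker and one transition. All added transitions have score zero.

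The *footprint* of a transition consists of its marker, if any, the cells to which it writes 0, and the cells from which it reads 1. Every footprint is nonempty. For each transition $\tau$ and each word $j$ in its footprint, we create a target word $(\tau,j)$ as a translation of $j$. These words, ordered by $j$, form the *string* of $\tau$, and the first of them carries the score of $\tau$. A source word belongs to at most two instructions, each with at most $2^6$ transitions. Hence $K\le128$.

The language model gives score zero to adjacent words within a string, and to the last word of a string followed by the first word of a string of the next instruction. The sentence boundaries are attached in the same way to the first and last instructions. All other bigrams are penalized. An unpenalized hypothesis therefore consists of one string per instruction. A cell that is read is covered exactly once if and only if the value read equals the value written. The cells that are never read receive 0 and are covered once. So the coverage condition says precisely that the transitions form a run.

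It remains to check that every run respects the window. While an instruction is being emitted, each untranslated word of an earlier instruction is the current cell of a register. That cell was allocated no earlier than the $n$-th most recent auxiliary instruction. All such cells, together with the words of the current instruction, thus lie within $n+4(n/\ell+1)+4\le d$ consecutive positions. □

A direct implementation of (3) would store both $y_{t-1}$ and $y_t$, which would halve the exponent. We avoid this by using a second, smaller copy of Lemma 2 to pay for $(y_t-y_{t-1})^2$ while the stored number is updated in place.

**Theorem 3:** *Fix $K\ge128$. Let $J\to\infty$, and let $d=d(J)$ satisfy*

$$\frac{d}{\log\log J}\to\infty,\qquad\frac{\log(J/d)}{\log\log J}\to\infty.$$

*The largest envelope of a bigram model with $J$ source words, window $d$, and at most $K$ translations per word has size $(J/d)^{(1+o(1))d}$.*

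**Proof:** For the upper bound, use Theorem 1 with $W\le2dK$. The terms $d$ and $\log J\log d=\log(J/d)\log d+\log^2d$ are both $o(d\log(J/d))$.

For the lower bound, we construct a program with $2^{mkb}$ distinct tangents and then choose the positive integers $m,k,b$.

*The program.* Apply Lemma 2 in dimension $k$ to the integers of absolute value at most $k2^b$. We mark the resulting objects, and the Gray code in this dimension, by hats. Put

$$R=(m+k)2^{k+b},\qquad\varphi(v)=2^{-k}\sum_{j=1}^k\hat\varepsilon^{\,j}v_j\quad(v\in\mathbb Z^k).$$

Then $\hat X(z)=\varphi\big(\sum_sz_s\hat g^s\big)$. Apply Lemma 2 again, in dimension $m$, to the finite set $\varphi(\{-R,\dots,R\}^k)$. This gives $X,Q,\alpha_t,\beta_t,\kappa_t$.

The program stores a vector $v\in\mathbb Z^k$, initially zero, and performs rounds $t=1,\dots,2^m$. Each round has two parts.

1. If $t>1$, do the following for $s=1,\dots,2^k$. Guess an integer $z_s$ with $|z_s|\le k2^b$. Add $z_s\hat g^s$ to $v$, and reject if a coordinate leaves $[-R,R]$. Subtract $\kappa_t\big(\hat\beta_sz_s^2+\hat\kappa_s(z_s-z_{s-1})^2\big)$ from the score, omitting the second term if $s=1$.
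2. With $y_t=\varphi(v)$, add $2\gamma\alpha_ty_t-\beta_ty_t^2$ to the score.

In round $t>1$, we have $y_t-y_{t-1}=\hat X(z)$. The first part therefore subtracts $\kappa_t\hat Q(z)\ge\kappa_t(y_t-y_{t-1})^2$. Every run thus has score at most

$$2\gamma X(y)-Q(y)\le2\gamma X(y)-X(y)^2\le\gamma^2.\tag{4}$$

*The tangents.* Choose vectors $a_1,\dots,a_m\in\{0,\dots,2^b-1\}^k$. If the step from $g^{t-1}$ to $g^t$ flips coordinate $i$ to the sign $\sigma$, let round $t$ guess the linear function $z(x)=\sigma\sum_ja_{ij}x_j$. This adds $\sigma2^ka_i$ to $v$. After round $t$, we then have

$$v=2^k\sum_{i:\,g_i^t=1}a_i.$$

These coordinates are at most $m2^{k+b}$, and within a round they change by at most $k2^{k+b}$. So the run is not rejected. Each $z$ is affine, and so is

$$y(x)=\sum_iA_i\frac{1+x_i}{2},\qquad A_i=\sum_j\hat\varepsilon^{\,j}a_{ij}.$$

The score is therefore exactly $2\gamma X(y)-X(y)^2$. By the last assertion of Lemma 2, used in both dimensions, $X(y)$ orders the arrays $(a_{ij})$ strictly lexicographically. We obtain $2^{mkb}$ distinct tangents.

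*Space and time.* The program keeps only $v$, $z_s$, and $z_{s-1}$. These are $k+2$ signed integers of

$$B=b+k+\lceil\log(m+k)\rceil+2$$

bits each. Guesses, additions, and comparisons take $O(B)$ instructions and $O(B)$ work registers. Every score above is a fixed linear combination of stored integers and of products of two of them. The real coefficients occur only in the transition scores and are never stored.

To score a product, write each factor as a fixed linear combination of $O(\log^3B)$ unsigned pieces of at most $q=\lceil B/\log^3B\rceil$ bits. Two $q$-bit integers can be multiplied by a Boolean circuit with $O(q\log q\log\log q)$ gates (Schönhage and Strassen, 1971), which is $O(B)$. For each pair of pieces, we evaluate this circuit in the work registers and score its output bits. One product thus takes $O(B\log^6B)$ instructions. A round has $O(k2^k)$ arithmetic operations, so

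$$n\le(k+O(1))B,\qquad T=O(2^{m+k}\,kB\log^6B).$$

*The parameters.* Put $L=\log\log J$ and

$$k=\ell=\big\lfloor\min\big(L,\sqrt{d/L}\big)\big\rfloor,\qquad m=\lfloor\log(J/d)-9L\rfloor.$$

Then $k\to\infty$ and $m=(1-o(1))\log(J/d)$. Choose $b$ so that $B=\lfloor d/(k+c)\rfloor$, where the constant $c$ is large enough to ensure $n+4n/k+8\le d$. Since $B-b=O(L)=o(d/k)$, we have $kb=(1-o(1))d$. Finally,

$$(k+4)T+2n=O(k2^{m+k}d\log^6J)=O(JL2^{-2L})=o(J).$$

Lemma 4 applies and gives an envelope of size at least $2^{mkb}=(J/d)^{(1-o(1))d}$. □

## 7 Practical Aspects

**(1) Running Time:** The algorithm of (Macherey et al., 2008) propagates one envelope along each arc, and Theorem 1 bounds all of these envelopes. In the range of Theorem 3, it therefore uses at most $(J/d)^{(1+o(1))d}$ arithmetic operations. This is not polynomial in the size of the lattice. It is nevertheless optimal in the worst case, up to the $o(1)$ term, among algorithms that list the envelope.

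**(2) Interval Merging:** Merging adjacent intervals with equal error does not remove the lower bound of Theorem 3. The run for $(a_{ij})$ ends with $v=2^ka_m$. Append an instruction that reads the bit of $v$ holding the parity of $a_{mk}$. Count one error if the marker translation of its odd transition is missing from the hypothesis. At each point of tangency, equality in (4) determines $y$, and hence the increments of $v$, for every optimal run. The parity alternates in lexicographic order, so the error count changes at least $2^{mkb}-1$ times.

**(3) Scope:** The bounds are asymptotic worst-case bounds, and the constructions use scores of high precision. Theorem 3 makes no claim for a constant window. The scores in Theorem 2 depend on the coverage set and are not claimed to come from a bigram model.

## 8 Related Work

The general upper bound $n^{\log n+O(1)}$ for parametric shortest paths goes back to (Gusfield, 1980). The lower bound $n^{\Omega(\log n)}$ is due to (Carstensen, 1983). It was simplified in (Mulmuley and Shah, 2001) and extended to planar graphs in (Gajjar and Radhakrishnan, 2019). These constructions choose both the graph and its individual arc weights, and they do not match the constant in the exponent of the upper bound. Lemma 2 takes from them the ideas of reading the parameter digit by digit and of storing a sum of digits in the current node. The last of these papers also uses a variance argument to exclude unintended paths. It further gives a combinatorial sequence of $n^k$ paths in $2^k$ layers of width $n$, without weights that realize it. The linear bound of (Macherey et al., 2008) is repeated for forests in (Dyer, 2013).

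Placing 0/1 vectors on a parabola by squaring a linear form is a standard device, used for example in (Hrubeš and Yehudayoff, 2021). That paper also bounds envelope size by formula size and gives a $2^{O(n)}$ bound for assignments. The base 4 in Theorem 2 is that of the divide-and-conquer algorithm for Hamiltonian paths in (Gurevich and Shelah, 1987). The upper bounds here are thus adaptations of known arguments, and the contribution lies in the lower bounds. We know of no earlier lower bound $(2+\delta)^J$, with $\delta>0$, for the subset lattice, and of no earlier matching bounds for a reordering window.

Lemma 3 is a random coloring argument of the kind used for write-once memories (Rivest and Shamir, 1982). The coverage constraint was used to encode hard problems in (Knight, 1999). For the traveling salesman problem, the window constraint and its dynamic program appear in (Balas, 1999).

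## 9 Summary

We studied the envelopes that arise when lattice MERT is applied to a complete search graph. For bigram models with at most 128 translations per word, the largest envelope has $(J/d)^{(1+o(1))d}$ segments whenever $d$ and $\log(J/d)$ grow faster than $\log\log J$. In this range, the linear bound cannot be replaced by any polynomial bound, although the original algorithm has the optimal exponent for listing the envelope. On the subset lattice with arbitrary affine scores, a quadratic bound holds, and no exponent below $3/2+1/512$ is possible. The exact exponent for this lattice remains open.
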